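# Left-to-Right Learning Without Error Amplification: Can $T$ Irrevocable Steps Cost No More Than One?

Claude

*Autonomous unpublished manuscript*

## Abstract

When a sequence model is fitted one position at a time, a small amount of misspecification can be charged again at every position. For general model classes, the best known approximation factor of such learners is linear in the sequence length $T$. We ask whether committing to each position before seeing the next forces any dependence on $T$, and show that it does not. For every finite class $\Pi$, we construct a left-to-right learner with expected squared Hellinger error $O(\mathrm{opt}+\ln|\Pi|/n)$ from $n$ sequences. This matches the offline minimax bound. In total variation we obtain $O(\mathrm{opt}\ln(e/\mathrm{opt})+\sqrt{\ln|\Pi|/n})$, and we prove that the logarithmic factor is necessary when the candidate models are also revealed one position at a time. Finally, we give a polynomial-time algorithm for online robust mean estimation with error independent of $T$, answering a question of Kane, Diakonikolas, Xiao and Liu.

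## 1 Introduction

An autoregressive model is a composition of $T$ conditional distributions, one for each position. It is natural to learn them in the same order, fixing the first conditional, then the second, and so on. Sometimes this order is forced: $n$ sources report in parallel, and the estimate for each round is due before the next round begins.

This approach is fragile when no model in the class is exactly right. Consider prompts $0,1,\dots,T$, where prompt $0$ is twice as likely as each of the others and the true response is always the zero string. At position $t$ the class offers two rules. One errs only on prompt $t$, and the other errs only on prompt $0$. A comparison at position $t$ prefers the first rule. Composing the $T$ winners gives a model that is wrong with probability $T/(T+2)$, whereas always using the second rule is wrong with probability $2/(T+2)$.

Rohatgi et al. (2025) study this *error amplification*. They show that an offline estimator achieves a constant approximation factor in squared Hellinger distance. They also show that learners that select a member of the class position by position must lose a factor $\Omega(T)$. With unlimited data one could escape this bound by leaving the class and copying the data distribution. Doing so, however, takes a number of samples that grows with the number of possible prefixes.

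The same difficulty appears in robust statistics. Kane et al. (2024) estimate a mean from corrupted samples whose coordinates arrive in $T$ rounds. Their efficient algorithm loses a factor $\log T$. They remove it under independence across rounds, using exponentially many samples, and ask whether efficiency and $T$-independent error can be achieved together. Both problems lead to one question:

*With no more data than an offline learner needs, can a learner that commits to one position at a time achieve error independent of the sequence length?*

The answer is yes. Our contributions are as follows.

- For every finite class, a left-to-right learner attains a constant approximation factor in squared Hellinger distance at the optimal rate $\ln|\Pi|/n$. The class may share parameters across positions, and no lower bound on its probabilities is needed (Section 3.3).
- In total variation, the optimal approximation factor of left-to-right learning is $\Theta(\ln(e/\mathrm{opt}))$. It is independent of $T$, but larger than the constant available offline (Section 3.4).
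- Online robust mean estimation can be solved in polynomial time with error independent of $T$. For distributions with bounded covariance, the error is the optimal $O(\sqrt\epsilon)$ (Section 4).

## 2 Related Works

### 2.1 Misspecification in Sequence Models

Maximum likelihood has horizon-free guarantees when the class contains the truth (Foster et al., 2024). Under misspecification, Rohatgi et al. (2025) obtain a factor $\tilde O(T)$ by next-token methods. They obtain a constant factor with the $\rho$-estimator of Baraud et al. (2017), which compares entire sequences. For binary autoregressive linear models, Jiang et al. (2026) show that $\Theta(\sqrt T)$ is the optimal factor for efficient proper learning; their algorithm also reads entire sequences. Xu et al. (2026) obtain horizon-free approximation in joint KL divergence, a benchmark that can be infinite when the Hellinger benchmark is arbitrarily small. Offline selection in total variation admits constant factors (Yatracos, 1985; Bousquet et al., 2019).

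Our first algorithm builds on specialist, or sleeping, experts (Freund et al., 1997), in the form where a sleeping expert copies the learner's forecast (Chernov and Vovk, 2009; Koolen et al., 2012). Our second uses defensive forecasting (Vovk et al., 2005). Both use a leave-one-out argument in the style of Haussler et al. (1994). Comparing a density to its average with a competitor is a classical device (Birgé and Massart, 1993).

We apply these tools to the training set column by column. Each training sequence has its own bounded influence against a candidate, and this bound is shared by all $T$ positions.

### 2.2 Robust Mean Estimation

Efficient offline estimators originate with Diakonikolas et al. (2016) and Lai et al. (2016). The former introduced the convex set of sample weights on which our feasible sets are based. Under the standard $(\epsilon,\delta)$-stability condition, the offline error is $O(\delta)$ (Diakonikolas and Kane, 2019). Kane et al. (2024) introduced the online problem and obtained $O(\delta\log T)$ by repeated filtering. Their inefficient estimator is analyzed through a potential that measures how concentrated the corruptions have become.

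Our algorithm explicitly minimizes a potential over all plausible sets of corruptions. It subtracts from the potential the error that each such set would attribute to the earlier estimates.

## 3 A Framework for Left-to-Right Learning

### 3.1 Preliminaries and Notations

Let $\mathcal X$ be a countable prompt space and $\mathcal Y$ a finite alphabet. A sequence is $z=(x,y_1,\dots,y_T)$. A *model* $\pi=(\pi_1,\dots,\pi_T)$ consists of conditionals $\pi_t(\cdot\mid x,y_{<t})\in\Delta(\mathcal Y)$.

The data distribution $P$ on sequences is arbitrary. We identify a model with the joint law $\pi(z)=P(x)\prod_t\pi_t(y_t\mid x,y_{<t})$, and write

$$
\mathrm H^2(P,Q)=\sum_z\big(\sqrt{P(z)}-\sqrt{Q(z)}\big)^2,\qquad \mathrm{TV}(P,Q)=\frac12\sum_z|P(z)-Q(z)|.
$$

For a class $\Pi$ of $N$ models, let $\mathrm{opt}_{\mathrm H}=\min_{\pi\in\Pi}\mathrm H^2(P,\pi)$ and $\mathrm{opt}_{\mathrm{TV}}=\min_{\pi\in\Pi}\mathrm{TV}(P,\pi)$. The symbols $C,C_0,C_1,\dots$ denote absolute constants.

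### 3.2 Left-to-Right Learners

**Definition 3.1 (Left-to-right learner).** Let $z^1,\dots,z^n$ be independent samples from $P$. The learner first receives their prompts. In round $t=1,\dots,T$:

1. it receives the tokens $y_t^1,\dots,y_t^n$ and the conditional $\pi_t$ of every $\pi\in\Pi$;
2. it publishes a conditional $\widehat Q_t(\cdot\mid x,y_{<t})$, defined on all prefixes, which it can never revise.

Its output is the model $\widehat Q=(\widehat Q_1,\dots,\widehat Q_T)$. The learner may be randomized, and $\widehat Q$ need not belong to $\Pi$.

Upper bounds in this model also hold when all of $\Pi$ is known in advance.

### 3.3 Main Result: No Amplification in Hellinger Distance

**Theorem 3.2 (Constant approximation factor).** *There is a left-to-right learner such that, for every $P$, every class of $N$ models, and every $T$,*

$$
\mathbb E\,\mathrm H^2(P,\widehat Q)\le 42\,\mathrm{opt}_{\mathrm H}+\frac{8\ln(N+1)}{n}.
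$$

*Each published conditional can be evaluated with $O(nTN|\mathcal Y|)$ arithmetic operations and evaluations of the candidates.*

The rate $\ln N/n$ is optimal in the worst case, even offline and without misspecification. Thus the order of commitment costs only a constant factor.

The learner predicts with a mixture of the candidates and the uniform model. Its mixture weights depend on the prefix, so its output lies outside $\Pi$ and the lower bound of Rohatgi et al. (2025) does not apply. For each candidate $\pi$ and training sequence $i$, it tracks the likelihood ratio $r_{\pi,i}$ of $\pi$ against its own forecasts. It chooses each forecast to keep

$$
\sum_\pi\prod_{i=1}^n(1+r_{\pi,i})
$$

exactly constant. A sequence that contradicts $\pi$ at every position still reduces the term of $\pi$ by at most a factor of two. The proof is in Appendix A.2.

**Remark 3.3.** If each position offers $D$ rules that can be combined freely, then $N=D^T$ and the bound is $42\,\mathrm{opt}_{\mathrm H}+O(T\ln D/n)$. On the example of the introduction, the error is $O(1/T+T/n)$.

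### 3.4 Total Variation: A Logarithmic Price

**Theorem 3.4 (Upper bound).** *There is a left-to-right learner such that, for every $P$, every class of $N$ models, and every $T$,*

$$
\mathbb E\,\mathrm{TV}(P,\widehat Q)\le C\,\mathrm{opt}_{\mathrm{TV}}\ln\frac{e}{\mathrm{opt}_{\mathrm{TV}}}+C\sqrt{\frac{\ln(2N)}{n}}.
$$

**Theorem 3.5 (Lower bound).** *Let $0<\eta\le1/4$, $k=\lfloor\log_4(1/\eta)\rfloor$ and $T\ge k$. For every $n$ and every left-to-right learner, there is an instance with binary tokens, $N=2^k$ and $\mathrm{opt}_{\mathrm{TV}}\le2\eta$ on which*

$$
\mathbb E\,\mathrm{TV}(P,\widehat Q)\ge k\eta/10.
$$

Total variation error $\eta$ can come from a relative discrepancy $\beta$ on an $\eta/\beta$ fraction of sequences, for any $\beta$ between $\eta$ and $1$. Our learner runs one bounded test at each dyadic scale $\beta$. The lower bound makes the same corrupted prompts mislead the learner once per scale. The proofs are in Appendices A.3 and A.4.

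**Remark 3.6.** Theorem 3.4 is a statistical result, since its forecasts are defined by fixed points. Theorem 3.5 uses the fact that the candidates' later conditionals are not revealed in advance.

## 4 Beyond Finite Classes: Online Robust Mean Estimation

We now turn to the setting of Kane et al. (2024). An adversary inspects $n$ points in $\mathbb R^d$ and replaces at most $\epsilon n$ of them, producing $x_1,\dots,x_n$. The coordinates are divided into $T$ blocks. In round $t$, the learner sees block $t$ of every point and must publish an estimate $\hat\mu_t$ of block $t$ of the mean $\mu$. Different blocks may be dependent. We take $\epsilon n$ to be an integer and $\epsilon$ to be below a small absolute constant.

**Definition 4.1 (Stability).** Let $\delta\ge\epsilon$. A multiset $S$ is $(\epsilon,\delta)$-stable about $\mu$ if, for every unit vector $v$ and every $S'\subseteq S$ with $|S'|\ge(1-\epsilon)|S|$,

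$$
\Big|\frac1{|S'|}\sum_{x\in S'}\langle v,x-\mu\rangle\Big|\le\delta,\qquad
\Big|\frac1{|S'|}\sum_{x\in S'}\langle v,x-\mu\rangle^2-1\Big|\le\frac{\delta^2}{\epsilon}.
$$

We use the standard offline guarantee as a subroutine.

**Fact 4.2 (Diakonikolas and Kane, 2019).** *There are constants $C_0\ge2$ and $C_1$ with the following property. Given $\epsilon$, $\delta$ and an $\epsilon$-corruption of a multiset that is $(C_0\epsilon,\delta)$-stable about $\mu$, a polynomial-time algorithm returns $c$ with $\|c-\mu\|_2\le C_1\delta$.*

**Theorem 4.3 (Efficient and horizon-free estimation).** *Suppose the uncorrupted points are $(C_0\epsilon,\delta)$-stable about $\mu$. Given $\epsilon$ and $\delta$, a polynomial-time online algorithm publishes $\hat\mu=(\hat\mu_1,\dots,\hat\mu_T)$ with*

$$
\|\hat\mu-\mu\|_2\le C\,\delta\sqrt{\ln(2+\epsilon/\delta^2)}.
$$

The proof is in Appendix B. The hypothesis is the same as in the offline setting, so the usual sample bounds for stability apply (Diakonikolas and Kane, 2019; Diakonikolas et al., 2020). For bounded covariance, one first counts an $O(\epsilon)$ fraction of extreme samples as corrupted. With probability at least $9/10$, this gives the following errors.

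| Distribution | Samples | $\delta$ | Kane et al. (2024), efficient | Theorem 4.3 |
|---|---|---|---|---|
| Covariance $\preceq I$ | $\tilde O(d/\epsilon)$ | $O(\sqrt\epsilon)$ | $O(\sqrt\epsilon\log T)$ | $O(\sqrt\epsilon)$ |
| Sub-Gaussian, covariance $I$ | $\tilde O(d/\epsilon^2)$ | $O(\epsilon\sqrt{\log(1/\epsilon)})$ | $O(\epsilon\sqrt{\log(1/\epsilon)}\log T)$ | $O(\epsilon\log(1/\epsilon))$ |

The first bound is optimal even for inefficient offline estimators. The second exceeds the offline optimum by a factor $\sqrt{\log(1/\epsilon)}$.

## 5 Conclusions

Committing to one position at a time does not force the error to grow with the sequence length.

- **Hellinger distance.** Left-to-right learning matches the offline minimax bound up to a constant.
- **Total variation.** The optimal approximation factor is logarithmic in $1/\mathrm{opt}$.
- **Mean estimation.** Error independent of $T$ is achievable in polynomial time for every stable sample.

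Two questions remain. We do not know whether seeing the whole class in advance removes the logarithm in Theorem 3.4 at the same sample size. We also do not know whether the square-root logarithm in Theorem 4.3 is necessary.

## A Proofs for Section 3

### A.1 From Forecasts to Learners

Arrange the training set as a table whose rows are the sequences. A *pass* visits its cells column by column: for $t=1,\dots,T$, it visits $(t,1),\dots,(t,n)$. At cell $(t,i)$ it issues a forecast $q_{t,i}\in\Delta(\mathcal Y)$ and then reads $y^i_t$. The forecast is a deterministic function of the prompts, the tokens in earlier cells, and the candidates' conditionals at positions up to $t$.

A pass defines $n$ models $Q^1,\dots,Q^n$. To compute $Q^i_t(\cdot\mid x,y_{<t})$, replace row $i$ by $(x,y_{<t})$, rerun the pass from the beginning, and return its forecast at cell $(t,i)$. In particular, on the actual row $i$ the conditionals of $Q^i$ are the forecasts $q_{t,i}$.

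**Lemma A.1.** *Draw $I$ uniformly from $[n]$ and set $\widehat Q=Q^I$. This is a left-to-right learner, and for every bounded function $g$,*

$$
\mathbb E\Big[\mathbb E_{z\sim P}\,g(z,\widehat Q)\Big]=\mathbb E\Big[\frac1n\sum_{i=1}^n g(z^i,Q^i)\Big].
$$

*Proof.* The function $Q^i_t$ uses only information available in round $t$. The model $Q^i$ is a function of the rows other than $i$, so it is independent of $z^i$. Hence $\mathbb E\,g(z^i,Q^i)=\mathbb E\,\mathbb E_{z\sim P}\,g(z,Q^i)$. Average over $i$. ∎

### A.2 Proof of Theorem 3.2

We need the following standard type of testing inequality.

**Lemma A.2.** *For distributions $P,\pi,Q$, let $\psi=(\pi-Q)/(\pi+Q)$, with $0/0=0$. Then*

$$
\mathbb E_P\,\psi\ge\tfrac14\mathrm H^2(\pi,Q)-5\,\mathrm H^2(P,\pi).
$$

*Proof.* Put $V=\sum(\pi+Q)\psi^2$. Since $(\sqrt\pi+\sqrt Q)^2\ge\pi+Q$, we have $V\ge\mathrm H^2(\pi,Q)$. Writing $\pi=\frac{\pi+Q}2+\frac{\pi-Q}2$ gives $\sum\pi\psi=V/2$.

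Let $u=\sqrt P-\sqrt\pi$, so that $P-\pi=2u\sqrt\pi+u^2$. We have $|\psi|\le1$ and $2|u\sqrt\pi\,\psi|\le4u^2+\pi\psi^2/4$. Therefore

$$
\sum(P-\pi)\psi\ge-5\sum u^2-V/4.
$$

Adding the two estimates proves the lemma. ∎

**Step 1: The pass.** Let $\Pi^+$ be $\Pi$ together with the model that predicts uniformly at every prefix.

> **Algorithm 1.** Set $r_{\pi,i}=1$ for all $\pi\in\Pi^+$ and $i\in[n]$. At cell $(t,i)$, with prefix $s=(x^i,y^i_{<t})$:
>
> 1. Set $w_\pi=r_{\pi,i}\prod_{j\ne i}(1+r_{\pi,j})$.
> 2. Forecast $q=\sum_\pi w_\pi\,\pi_t(\cdot\mid s)\big/\sum_\pi w_\pi$.
> 3. Read $a=y^i_t$ and multiply each $r_{\pi,i}$ by $\pi_t(a\mid s)/q(a)$.

By induction, the uniform model always has positive weight and $q$ has full support. The algorithm is therefore well defined. If the products are maintained, each cell takes $O(N|\mathcal Y|)$ operations, which gives the stated evaluation cost.

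**Step 2: The conserved quantity.** At cell $(t,i)$, the quantity $Z=\sum_{\pi\in\Pi^+}\prod_j(1+r_{\pi,j})$ changes by

$$
\sum_\pi w_\pi\Big(\frac{\pi_t(a\mid s)}{q(a)}-1\Big)=0.
$$

Thus $Z=(N+1)2^n$ throughout. At the end of the pass, $r_{\pi,i}=\pi(z^i)/Q^i(z^i)$. Using $\frac{r-1}{r+1}\le\ln\frac{1+r}2$, we obtain for every $\pi\in\Pi$

$$
\sum_{i=1}^n\frac{\pi(z^i)-Q^i(z^i)}{\pi(z^i)+Q^i(z^i)}\le\ln\prod_{i=1}^n\frac{1+r_{\pi,i}}2\le\ln(N+1).
$$

**Step 3: Generalization.** Let $\pi$ attain $\mathrm{opt}_{\mathrm H}$. Lemmas A.1 and A.2 give

$$
\mathbb E\,\mathrm H^2(\pi,\widehat Q)\le20\,\mathrm{opt}_{\mathrm H}+\frac{4\ln(N+1)}n.
$$

The theorem follows from $\mathrm H^2(P,\widehat Q)\le2\mathrm H^2(P,\pi)+2\mathrm H^2(\pi,\widehat Q)$. ∎

### A.3 Proof of Theorem 3.4

Fix two models $\pi,Q$ and a scale $\beta\in(0,1/4]$. At position $t$ of a sequence, let $p$ and $q$ be their respective conditionals. Define

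$$
e_t(a)=\frac{p(a)-q(a)}{p(a)+q(a)},\qquad c_t(a)=\max\{-1,\min\{1,e_t(a)/\beta\}\}.
$$

We set $e_t(a)=-1$ whenever $p(a)=0$. With this convention, $c_t(a)$ is continuous in $q$ on the whole simplex.

Starting from $M_0=K_0=0$, define

$$
M_t=M_{t-1}+c_t(y_t)-\sum_aq(a)c_t(a),\qquad K_t=K_{t-1}+\kappa_t,
$$

where $\kappa_t=\sum_a(p(a)-q(a))c_t(a)\in[0,2]$. Let $\tau$ be the first $t$ with $K_t\ge\beta$ or $|M_t|\ge2$, and let $\tau=T$ if there is none. Then $|M_\tau|\le4$ and $K_\tau\le3$. Write $\rho_\beta(\pi,Q)=\mathbb E_\pi K_\tau$.

**Lemma A.3.** *With $\rho=\rho_\beta(\pi,Q)$,*

$$
\mathbb E_\pi M_\tau=\rho,\qquad\mathbb E_\pi M_\tau^2\le\frac{4\rho}\beta,\qquad
\Pr_{z\sim\pi}\Big[1-\frac{Q(z)}{\pi(z)}>3\beta\Big]\le\frac{15\rho}\beta.
$$

*Proof.* The numbers $e_t(a)$ and $c_t(a)$ have the same sign, and $|e_t|\ge\beta|c_t|$. Hence

$$
\kappa_t=\sum_a(p+q)\,e_tc_t\ge\beta\sum_a(p+q)\,c_t^2.\tag{1}
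$$

Under $\pi$, the process $M-K$ is a martingale with increments $c_t(y_t)-\sum_ap(a)c_t(a)$. This proves the first claim. By (1), it also gives $\mathbb E_\pi(M_\tau-K_\tau)^2\le\rho/\beta$. Since $\mathbb E_\pi K_\tau^2\le3\rho$, we get $\mathbb E_\pi M_\tau^2\le2\rho/\beta+6\rho\le4\rho/\beta$.

For the third claim, call a token $a$ *large* at position $t$ if $|e_t(a)|>\beta$. Define $u_t(a)=0$ on large tokens. On all other tokens, define

$$
u_t(a)=\frac{q(a)}{p(a)}-1=\frac{-2e_t(a)}{1+e_t(a)}.
$$

Then $u_t\ge-1/2$ and $|u_t|\le3\beta|c_t|$. Large tokens have $|c_t|=1$, so (1) gives

$$
\sum_{a\text{ large}}p(a)\le\frac{\kappa_t}\beta,\qquad
\Big|\sum_ap\,u_t\Big|=\Big|\sum_{a\text{ large}}(p-q)\Big|\le\kappa_t,\qquad
\sum_ap\,u_t^2\le9\beta\kappa_t.
$$

Markov's inequality, Chebyshev's inequality and a union bound now yield the following estimates under $\pi$.

| Event | Probability at most |
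|---|---|
| $K_\tau\ge\beta$ | $\rho/\beta$ |
| $\lvert M_\tau-K_\tau\rvert\ge1$ | $\rho/\beta$ |
| some $y_t$ with $t\le\tau$ is large | $\rho/\beta$ |
| $\sum_{t\le\tau}\big(u_t(y_t)-\sum_ap\,u_t\big)\le-\beta$ | $9\rho/\beta$ |
| $\sum_{t\le\tau}u_t(y_t)^2\ge\beta$ | $9\rho\le3\rho/\beta$ |

Suppose none of these events occurs. Neither stopping condition holds at $\tau$, so $\tau=T$. Using $\ln(1+u)\ge u-u^2$ for $u\ge-1/2$,

$$
\ln\frac{Q(z)}{\pi(z)}\ge\sum_tu_t(y_t)-\sum_tu_t(y_t)^2\ge-\beta-K_T-\beta\ge-3\beta.
$$

Thus $1-Q(z)/\pi(z)\le3\beta$. ∎

The next lemma is the basic step of defensive forecasting (Vovk et al., 2005).

**Lemma A.4.** *Let $G(a,q)$ be continuous in $q\in\Delta(\mathcal Y)$, with $\sum_aq(a)G(a,q)=0$ for all $q$. Then some $q$ satisfies $G(a,q)\le0$ for every $a$.*

*Proof.* Let $G_+=\max\{G,0\}$ and $S(q)=\sum_aG_+(a,q)$. By Brouwer's theorem, the map $q\mapsto(q+G_+(\cdot,q))/(1+S(q))$ has a fixed point. At that point, $G_+(a,q)=S(q)q(a)$. If $S(q)>0$, then $G$ is positive on the support of $q$, contradicting the hypothesis. ∎

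**Step 1: The pass.** Let $\sigma=\sqrt{\ln(2N)/n}$. We may assume $\sigma\le1/4$, since otherwise the bound is trivial. Choose $J\ge2$ with $2^{-J}\le\sigma<2^{1-J}$. For $2\le j\le J$, put

$$
\beta_j=2^{-j},\qquad\lambda_j=\beta_j/8,\qquad\alpha_j=2^{j-J-1}/N.
$$

For each candidate $\pi$, scale $j$ and row $i$, let $M^{\pi,j,i}$ be the current value of the stopped process $M$. It is computed on row $i$ at scale $\beta_j$, with the pass's forecasts in the role of $q$. Consider

$$
Z=\sum_{\pi\in\Pi}\sum_{j=2}^J\alpha_j\prod_{i=1}^n\big(1+\lambda_jM^{\pi,j,i}\big).
$$

All factors are at least $7/8$, and initially $Z\le1$.

At any cell, let $G(a,q)$ be the change in $Z$ if the forecast is $q$ and the token is $a$. It is a linear combination of increments $c_t(a)-\sum_{a'}q(a')c_t(a')$, with coefficients determined by earlier cells. Hence Lemma A.4 applies. The pass issues a forecast supplied by that lemma, chosen by any fixed rule. Then $Z\le1$ throughout.

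**Step 2: Bounding each scale.** Let $\pi$ attain $\eta=\mathrm{opt}_{\mathrm{TV}}$. At scale $\beta_j$, define $g_j(z,Q)=M_\tau-\lambda_jM_\tau^2$, so that $|g_j|\le5$. From $Z\le1$ and $\ln(1+u)\ge u-u^2$,

$$
\sum_ig_j(z^i,Q^i)\le\frac{\ln(1/\alpha_j)}{\lambda_j}.
$$

Lemma A.3 gives $\mathbb E_\pi g_j\ge\rho_{\beta_j}/2$, and therefore $\mathbb E_Pg_j\ge\rho_{\beta_j}/2-10\eta$. Also, $\ln(1/\alpha_j)\le(J-j+1)\ln(2N)$ and $2^J\sigma<2$. Lemma A.1 thus yields

$$
\mathbb E\,\rho_{\beta_j}(\pi,\widehat Q)\le20\eta+32\,\sigma\,(J-j+1)\,2^{j-J}.\tag{2}
$$

**Step 3: Summing over scales.** For any model $Q$,

$$
\mathrm{TV}(\pi,Q)=\int_0^1\Pr_\pi[1-Q/\pi>u]\,du.
$$

Fix $2\le k\le J$, and apply Lemma A.3 on the intervals $[3\beta_j,6\beta_j]$ for $j=2,\dots,k$. Together with (2), this gives

$$
\mathbb E\,\mathrm{TV}(\pi,\widehat Q)\le3\cdot2^{-k}+45\sum_{j=2}^k\mathbb E\,\rho_{\beta_j}(\pi,\widehat Q)\le3\cdot2^{-k}+45\,(20k\eta+128\sigma).
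$$

Take $k=\min\{J,\,2+\lceil\log_2(1/\eta)\rceil\}$, with $k=J$ if $\eta=0$. Then $2^{-k}\le\sigma+\eta$, and the triangle inequality completes the proof. ∎

### A.4 Proof of Theorem 3.5

We take $T=k$; any further positions can be filled with a constant token. Tokens lie in $\{\pm1\}$. Prompts are uniform on $[m]$, where $m$ will tend to infinity.

**Step 1: A random instance.** Independently label each prompt *bad* with probability $\eta$. Otherwise give it a level $\ell\in\{1,\dots,k+1\}$, with $\Pr[\ell\ge t\mid\text{not bad}]=2^{1-t}$. Let $A_t$ consist of the bad prompts and the prompts of level at least $t$. Define

$$
u_1=1-\eta,\qquad p_t=\frac12\Big(1-\frac\eta{u_t}\Big),\qquad u_{t+1}=\frac{u_tp_t}2=\frac{u_t-\eta}4.
$$

Then $u_t=4^{1-t}(1-2\eta/3)-\eta/3\ge3\eta$ for $t\le k$, so each $p_t$ is a probability.

The class contains a model $\pi^\vartheta$ for each $\vartheta\in\{\pm1\}^k$. If $x\in A_t$ and $y_{<t}=\vartheta_{<t}$, this model emits $\vartheta_t$ with probability $p_t$. Otherwise it emits a uniform token. The conditionals revealed by round $t$ depend only on $A_1,\dots,A_t$.

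Draw $\theta$ uniformly from $\{\pm1\}^k$. The distribution $P$ emits the string $\theta$ on bad prompts and follows $\pi^\theta$ on all others. Hence $\mathrm{opt}_{\mathrm{TV}}$ is at most the fraction of bad prompts. This fraction is at most $2\eta$ with probability $1-o(1)$.

**Step 2: Round $t$ reveals nothing about $\theta_t$.** Draw a uniform test prompt $x$. With probability $1-o(1)$, it and the $n$ training prompts are all distinct. Condition on these distinct prompts, the label of $x$, the sets $A_1,\dots,A_t$, and $\theta_{<t}$. The training rows up to position $t$ are then independent given $\theta_t$, and their first $t-1$ tokens have a law that does not involve $\theta_t$.

If a row's prompt is outside $A_t$, or its prefix differs from $\theta_{<t}$, its next token is uniform. Otherwise, the posterior odds of its prompt being bad are $\eta:u_t$, because

$$
u_t=(1-\eta)\,2^{1-t}\prod_{s<t}p_s.
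$$

Its next token therefore equals $\theta_t$ with probability

$$
\frac{\eta+u_tp_t}{\eta+u_t}=\frac12.
$$

So the token is uniform in every case, and $\widehat Q_t$ is conditionally independent of $\theta_t$.

**Step 3: The errors add.** For two laws $R,R'$ on responses, a prefix $s$ and a token $a$,

$$
R(s)\,|R(a\mid s)-R'(a\mid s)|\le|R(sa)-R'(sa)|+|R(s)-R'(s)|\le2\,\mathrm{TV}(R,R').
$$

Suppose $x$ has level $t\le k$, which happens with probability $(1-\eta)2^{-t}$. Under $P(\cdot\mid x)$, the prefix $\theta_{<t}$ has probability $\prod_{s<t}p_s$. The next token is $+1$ with probability $\frac12-\theta_t\frac{\eta}{2u_t}$. By Step 2, the learner's conditional differs from this by at least $\eta/(2u_t)$ in expectation.

Different levels are disjoint events, so

$$
\mathbb E\,\mathrm{TV}(P,\widehat Q)\ge(1-o(1))\sum_{t=1}^k\frac12\cdot\frac{u_t}2\cdot\frac\eta{2u_t}=(1-o(1))\frac{k\eta}8.
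$$

Instances with $\mathrm{opt}_{\mathrm{TV}}>2\eta$ contribute only $o(1)$. For large $m$, some fixed instance therefore satisfies both claims of the theorem. ∎

## B Proof of Theorem 4.3

We first prove a lemma about making irrevocable estimates over shrinking convex sets.

**Lemma B.1.** *Let $\mathcal K_0\supseteq\dots\supseteq\mathcal K_T$ be nonempty compact convex sets, and let $m_1,\dots,m_T$ be affine maps into Euclidean spaces. Let $\Psi\ge0$ be continuous on $\mathcal K_0$, and suppose that $\Psi-2\sum_{s\le t}\|m_s\|^2$ is convex on $\mathcal K_t$ for each $t$. Define*

$$
F_t(b)=\Psi(b)-\sum_{s\le t}\|m_s(b)-\hat\mu_s\|^2,
$$

*where $\hat\mu_t=m_t(b_t)$ and $b_t\in\mathcal K_t$ minimizes $F_{t-1}$ over $\mathcal K_t$ to within $\xi$. Then each of these minimizations is a convex problem, and every $b\in\mathcal K_T$ satisfies*

$$
\sum_{t=1}^T\|m_t(b)-\hat\mu_t\|^2\le\Psi(b)+T\xi.
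$$

*Proof.* Up to an affine function, $F_{t-1}-2\|m_t\|^2$ equals

$$
\Big(\Psi-2\sum_{s\le t}\|m_s\|^2\Big)+\sum_{s<t}\|m_s\|^2.
$$

It is therefore convex on $\mathcal K_t$, and so is $F_{t-1}$.

Let $f=\min_{\mathcal K_t}F_{t-1}$. For $b\in\mathcal K_t$, convexity of $F_{t-1}-2\|m_t\|^2$ gives

$$
f\le F_{t-1}\Big(\frac{b+b_t}2\Big)\le\frac12F_{t-1}(b)+\frac12(f+\xi)-\frac12\|m_t(b)-\hat\mu_t\|^2.
$$

This rearranges to $F_t(b)\ge f-\xi$. Since the sets are nested,

$$
\min_{\mathcal K_t}F_t\ge\min_{\mathcal K_{t-1}}F_{t-1}-\xi.
$$

As $F_0\ge0$, we conclude that $F_T\ge-T\xi$ on $\mathcal K_T$. ∎

**Notations.** Put $\kappa=\delta^2/\epsilon$ and $\gamma=\min\{1,\kappa\}$. Then $\epsilon\le\delta\le\kappa$ and $\delta^2\le\kappa$. Write $x_{i,t}$ for block $t$ of point $i$, and $x_{i,\le t}$ for its first $t$ blocks. Let $B$ be a set of exactly $\epsilon n$ indices containing all corruptions, and let $G$ be its complement.

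**Step 1: The feasible sets.** A vector $b$ records how much of each point is discarded. Define

$$
\mathcal K_0=\Big\{b\in[0,1]^n:\sum_ib_i=\epsilon n\Big\},\qquad
w_i(b)=\frac{1-b_i}{(1-\epsilon)n},\qquad m_t(b)=\sum_iw_i(b)\,x_{i,t}.
$$

Stability is preserved by coordinate projections. In round $t$, Fact 4.2 therefore provides $c_t$ with $\|c_t-\mu_{\le t}\|\le C_1\delta$. With $C_2=(1+C_1)^2+1$, set

$$
\mathcal K_t=\Big\{b\in\mathcal K_{t-1}:\sum_iw_i(b)(x_{i,\le t}-c_t)(x_{i,\le t}-c_t)^\top\preceq(1+C_2\kappa)I\Big\}.
$$

These sets are convex and nested. They all contain $b^*=\mathbf 1_B$. Indeed, by stability, the quadratic form of the matrix at $b^*$ in any unit direction is at most

$$
1+\kappa+2C_1\delta^2+C_1^2\delta^2\le1+(C_2-1)\kappa.
$$

Stability also shows that $(m_1(b^*),\dots,m_T(b^*))$ is within $\delta$ of $\mu$.

**Step 2: A weighted second-moment bound.** Fix $b\in\mathcal K_t$ and a unit vector $v$, and let $u_i=\langle v,x_{i,\le t}-\mu_{\le t}\rangle$. With $\omega_i=(1-b_i)(b_i+\gamma)$, we claim that

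$$
\frac1n\sum_i\omega_iu_i^2\le C_4\kappa.\tag{3}
$$

The constraint defining $\mathcal K_t$, together with $\delta\le\min\{\kappa,\sqrt\kappa\}$, gives

$$
\frac1n\sum_i(1-b_i)u_i^2\le\big(\sqrt{1+C_2\kappa}+C_1\delta\big)^2\le1+C_3\kappa.
$$

The weights $(1-b_i)\mathbf 1[i\in G]$ lie in $[0,1]$ and sum to at least the integer $(1-2\epsilon)n$. They are thus a convex combination of indicators of subsets of the uncorrupted multiset, each of at least that size. Stability implies

$$
\frac1n\sum_{i\in G}(1-b_i)u_i^2\ge1-2\epsilon-\kappa\ge1-3\kappa,\qquad\frac1n\sum_{i\in G}u_i^2\le1+\kappa.
$$

Combining these three bounds,

$$
\frac1n\sum_{i\in B}(1-b_i)u_i^2\le(C_3+3)\kappa,\qquad
\frac1n\sum_{i\in G}(b_i+\gamma)u_i^2\le4\kappa+\gamma(1+\kappa)\le6\kappa.
$$

Use $\omega_i\le2(1-b_i)$ on $B$ and $\omega_i\le b_i+\gamma$ on $G$. This proves (3) with $C_4=2C_3+12$.

**Step 3: The potential.** Define

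$$
\varphi(s)=(1-s)\ln(1-s)+(s+\gamma)\ln(1+s/\gamma),\qquad
\Psi(b)=\frac{16C_4\kappa}n\sum_i\varphi(b_i).
$$

We have $\varphi(0)=\varphi'(0)=0$ and $\varphi''(s)=(1+\gamma)/((1-s)(s+\gamma))$. In particular, $\Psi\ge0$.

Consider a segment in $\mathcal K_t$ with direction $g$, and let $b$ be an interior point of the segment. Then $\sum_ig_i=0$. Coordinates with $b_i=1$ have $g_i=0$, and we omit them. Since $\sum_ig_i=0$, we may center the points at $\mu_{\le t}$. Cauchy–Schwarz and (3) then bound the derivatives along the segment:

$$
\sum_{s\le t}\|m_s'\|^2=\frac1{(1-\epsilon)^2}\Big\|\frac1n\sum_ig_i(x_{i,\le t}-\mu_{\le t})\Big\|^2
\le\frac{4C_4\kappa}n\sum_i\frac{g_i^2}{\omega_i}\le\frac14\Psi''.
$$

The second derivative of $2\sum_{s\le t}\|m_s\|^2$ is $4\sum_{s\le t}\|m_s'\|^2$. Hence the convexity hypothesis of Lemma B.1 holds.

**Step 4: The algorithm and its error.**

> **Algorithm 2.** In round $t$:
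>
> 1. Compute $c_t$ and form $\mathcal K_t$.
> 2. Find $b_t\in\mathcal K_t$ minimizing $\Psi(b)-\sum_{s<t}\|m_s(b)-\hat\mu_s\|^2$ to within $\xi=\delta^2/T$.
> 3. Publish $\hat\mu_t=m_t(b_t)$.

This uses only the first $t$ blocks. The objective is explicit and convex on $\mathcal K_t$, and the constraints admit separation by eigenvalue computations. The matrix constraints have slack $\kappa$ at $b^*$. Thus $\mathcal K_t$ contains a ball, relative to the hyperplane $\sum_ib_i=\epsilon n$, whose radius is at least inverse exponential in a polynomial of the input size. The ellipsoid method therefore solves each program in polynomial time.

Finally, apply Lemma B.1 at $b^*$. Since $\varphi(1)=(1+\gamma)\ln(1+1/\gamma)\le2\ln(2+\epsilon/\delta^2)$ and $\kappa\epsilon=\delta^2$,

$$
\sum_t\|m_t(b^*)-\hat\mu_t\|^2\le16C_4\kappa\epsilon\,\varphi(1)+\delta^2\le32C_4\,\delta^2\ln(2+\epsilon/\delta^2)+\delta^2.
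$$

By Step 1, $(m_t(b^*))_{t\le T}$ is within $\delta$ of $\mu$. The triangle inequality completes the proof. ∎
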